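# Inertia Can Defeat Two-Scenario Robust Control of Gas Pipelines at Arbitrarily Slow Transients

Claude

*Autonomous unpublished manuscript*

**Abstract.** When inertia is omitted from the equations of gas flow on a network, two extreme load scenarios bound the densities of all scenarios between them. We show that slowness of the transients is not enough for this property to survive, even approximately, in the semilinear ideal gas model with inertia. For every positive inertia coefficient and every sufficiently small rate of variation ω, we construct a pipeline with one uncertain withdrawal and a specially tuned schedule. Both extreme scenarios stay within any prescribed tolerance of the nominal state, yet an intermediate scenario raises the delivery density to any prescribed level. The pipeline has O(log(1/ω)) identical pipes, one of them nearly idle, and compression ratios of at most 1.1. This number of pipes is optimal up to a constant factor. The horizon spans O(1/ω) load cycles, or a bounded number of cycles if parallel pipes are added. Over N cycles, a scenario formulation of the associated robust control problem needs exp(Ω(N)) slowly varying scenarios, however they are selected.

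## I. Introduction

The operator of a transport network must commit to a control schedule before the loads are known. If each load is only known to lie between two functions of time, feasibility of the schedule is a condition on a continuum of solutions of a system of partial differential equations (PDEs). Computation requires that this continuum be replaced by a short list of scenarios.

Misra, Vuffray and Zlotnik [1] showed that a list of length two suffices for a class of parabolic network flows. Under their regularity assumptions, ordered injections and initial states produce ordered densities, on every network and over every horizon. For natural gas, their proof requires that the inertia term be dropped from the momentum equation. Their simulations with inertia show ordering that fails for fast transients and holds, up to minor deviations, for slow ones. They conclude that the theorem can be applied in the slow regime.

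This suggests an improved theorem in which inertia is retained, and order is preserved up to a margin that vanishes with the rate ω of the transients. In this paper we determine how such a margin must depend on the network. On a network of E identical pipes, a margin ωe^{O(E)} is valid (Theorem 3). Our main result is a construction showing that the exponential cannot be avoided. A line of O(log(1/ω)) pipes, with one nearly idle pipe and a tuned schedule, violates the two-scenario bounds by any prescribed factor (Theorem 1). Adding further slow scenarios does not repair the formulation until their number is exponential in the number of load cycles (Theorem 2). All scenarios are evaluated in the PDE model with inertia, so the failure is not an error of approximation.

Section II reviews earlier work, and Section III gives the model. The results are stated in Section IV and applied to robust control in Section V. Section VI concludes, and the appendices contain the proofs.

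## II. Motivation and Background

### A. Inertia in Gas Pipeline Models

The omission of inertia has both empirical and analytical support. Hennings [2] found in historical data from a large network that the term is rarely significant. Brouwer, Gasser and Herty [3] derived the friction-dominated model asymptotically. Egger and Giesselmann [4] proved error estimates for this limit on a fixed network and horizon. Baker et al. [5] compared linearized models with and without inertia. These studies do not give a guarantee that is uniform over networks, as the ordering theorem of [1] is.

### B. Monotonicity and Scenario Methods

The reduction to extreme scenarios was developed for steady flows in [6] and for transient flows in [1]. It has been used for robust scheduling [7] and for the analysis of line pack emergencies [8]. The closest negative results that we know are numerical. They are the fast-transient experiment in [1] and the loss of monotonicity for gas mixtures with varying composition [9]. When monotonicity is unavailable, a standard remedy is to generate worst-case scenarios iteratively [10], [11]. Our lower bound applies to such methods too.

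Rectification of oscillating flow by inertia is known from the valveless pump of Liebau [12]. Our stability estimate uses the multiplier method for damped waves [13]. The proof of Theorem 3 is an approximate version of the "Aquarius" path argument of [1], [6].

## III. Hyperbolic PDE Systems on Metric Graphs

### A. Full System Dynamics

We use the isothermal pipe equations (2) of [1] for an ideal gas, with the inertia term retained. All pipes are identical. In dimensionless form each has length one, and its density $\rho>0$ and flow $\phi$ satisfy

$$\rho_t+\phi_x=0,\qquad \mu\phi_t+\rho_x=-\Phi(\rho,\phi),\qquad \Phi=\frac{\phi|\phi|}{\rho}.\tag{1}$$

Here $\mu=2D/(\lambda L)$ for a pipe of diameter $D$, friction factor $\lambda$ and length $L$. The test pipe in [1] has $\mu\approx0.009$, and the ordering theorem of [1] concerns $\mu=0$.

Mass is conserved at each node. The density at the end of a pipe is the nodal density multiplied by a compression ratio in $[1,\alpha]$, where $\alpha=1.1$ throughout. The density is prescribed at *slack* nodes, and the injection is prescribed at all other nodes.

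The variables $z_\pm=\rho\pm\sqrt\mu\,\phi$ satisfy

$$(\partial_x\pm\sqrt\mu\,\partial_t)z_\pm=-\Phi.\tag{2}$$

The nodal conditions give the outgoing variables as affine functions of the incoming ones, and $\nabla\Phi$ is locally Lipschitz. Our nodal data will be $C^2$ and will agree to first order at $t=0$ with a steady initial state. The standard iteration along characteristics then gives a unique local solution with Lipschitz first derivatives on each pipe. It continues as long as $\rho$, $1/\rho$ and $\phi$ remain bounded.

### B. Lines, Schedules and Scenarios

A *line* has nodes $0,\dots,n$, and consecutive nodes are joined by one or more parallel pipes. Its *width* is the largest number of parallel pipes. Parallel pipes will carry identical states, so we use a single coordinate $x\in[0,n]$. Node 0 is a slack node with density 1, and node $n$ is the delivery node.

A *schedule* specifies, as functions of time, the compression ratio at node 3 and known injections at nodes 1 and 3. All other ratios and known injections are constant. The horizon is $T=(N+1)/\omega$, and consists of a start-up period followed by $N$ cycles.

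The only uncertain quantity is an additional withdrawal $q_0Q(\omega t)$ at node 1. The *scenario* $Q$ belongs to

$$\mathcal U=\{Q\in C^2[0,N+1]:\ Q(0)=Q'(0)=0,\ \ |Q|,|Q'|,|Q''|\le1\}.$$

Fix once and for all a nondecreasing $\chi\in\mathcal U$ that equals a positive constant on $[1,\infty)$. The uncertainty interval is $0\le Q\le\chi$, and its *extreme scenarios* are $0$ and $\chi$.

For a given schedule, the *nominal solution* $(\bar\rho,\bar\phi)$ is the solution with $Q=0$. A scenario is *$\eta$-safe* if its solution exists on $[0,T]$ and satisfies $|\rho-\bar\rho|\le\eta$ everywhere.

## IV. Limits of Monotone Ordering

### A. Loss of Order for Slow Transients

**Theorem 1.** *Let $\mu>0$, $K\ge2$ and $0<\eta\le1$. There are $N_0=N_0(K,\eta)$ and constants $\omega_0,C>0$ depending on $\mu,K,\eta$ with the following property. For every $0<\omega\le\omega_0$ and every integer $N\ge N_0$, there is a line with*

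$$n\le C\log(N/\omega),\qquad \text{width}\le\max\{1,C/(N\omega)\},\qquad q_0\le C/N,$$

*together with a steady initial state and schedules indexed by $\xi\in\{0\}\cup\{-1,1\}^N$, such that:*

1. *For every schedule, $0.905\le\bar\rho\le1.005$ and both extreme scenarios are $\eta$-safe. For $\xi=0$, every scenario in $\mathcal U$ is $\eta$-safe.*
2. *For every $\xi\ne0$ there are $Q^+,Q^-\in\mathcal U$ with $0\le Q^\pm\le\chi$ for which the delivery density reaches $K$ and $1/K$, respectively, before time $T$.*
3. *All these solutions satisfy $\rho\le2K$, $|\phi|\le1$ and*
$$\int_0^n(|\rho_t|+|\phi_t|)\,dx\le C\omega.\tag{3}$$
*For $Q^\pm$, this holds up to the time at which the stated density is reached.*

Taking $N=\lceil C/\omega\rceil$ gives a simple path of $O(\log(1/\omega))$ pipes. Taking $N=N_0$ gives a failure within a number of cycles that depends on neither $\omega$ nor $\mu$. Note that $Q^+$ raises the density although it only withdraws gas.

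### B. Number of Scenarios

**Theorem 2.** *The construction in Theorem 1 can be made so that the following holds with some $c=c(K,\eta)>0$. Each $Q\in\mathcal U$ is $\eta$-safe for all but a fraction at most $e^{-cN}$ of the schedules $\xi\in\{-1,1\}^N$. Hence, for any list of fewer than $e^{cN}$ scenarios from $\mathcal U$, there is a schedule $\xi\ne0$ for which the whole list is $\eta$-safe.*

### C. The Margin That Remains Valid

**Theorem 3.** *Consider a connected network of $E$ pipes as in Section III-A, with at least one slack node, and two classical solutions with the same compression ratios. Suppose that at some time:*

- *the injections satisfy $q^{(1)}\ge q^{(2)}$ at non-slack nodes, and $\rho^{(1)}\ge\rho^{(2)}$ at slack nodes;*
- *both solutions satisfy $\rho,|\phi|\le K$ and $\int_0^1(|\rho_t|+|\phi_t|)\,dx\le\omega$ on every pipe.*

*Then at that time, everywhere in the network,*

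$$(\rho^{(2)})^2-(\rho^{(1)})^2\le4K(4E+\mu)E\,\alpha^{2E}\,\omega.$$

A violation of fixed size by bounded flows that vary at rate $\omega$ therefore needs $\Omega(\log(1/\omega))$ pipes. Theorem 1 attains this order.

## V. Discussions and Applications

### A. The Mechanism

The following description is informal. The first section of the line is nominally at rest. A small flow $d(t)$ through it changes the density at node 1 by about $-\mu d'-d|d|$. However slowly $d$ varies, the inertial term dominates if the amplitude is small enough.

Further downstream is a chain of compressors at fixed ratio. The density at its far end has an exponentially small influence on its inlet. The chain therefore accepts an extra flow of about $\gamma(-\mu d'-d|d|)$, where $\gamma$ is its input conductance, and it stores this gas near the delivery node.

The schedule varies $\gamma$ slowly. The inertial part of the stored mass is then proportional to $-\int\gamma d'\,dt$. It does not grow once the scenario is constant, and it grows in every cycle if $d'$ is correlated with $\gamma$. The schedule chooses one sign per cycle, and a single scenario correlates with very few sign sequences.

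### B. Application to Robust Optimal Control

Take $\eta=0.005$ and the constraints $0.9\le\rho\le1.01$. Let the admissible controls be the schedules of Theorem 1, with any cost under which $\xi=0$ is strictly the most expensive. Let the uncertainty set be $\{Q\in\mathcal U:0\le Q\le\chi\}$.

**Corollary 4.** *The only robustly feasible schedule is $\xi=0$. If the constraints are imposed for fewer than $e^{cN}$ scenarios from $\mathcal U$, then under every optimal schedule some scenario of the uncertainty set drives the delivery density to $K$.*

*Proof.* The first claim follows from Theorem 1. By Theorem 2 the relaxed problem admits some $\xi\ne0$, so all of its optimal solutions are nonzero. Theorem 1(2) applies to them. ∎

The corollary does not depend on how the list was obtained. A method that adds one scenario per iteration and solves the relaxation again needs exponentially many iterations on this problem.

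### C. Scope

The line depends on $\omega$, its first section is nearly idle, its schedules are finely tuned, and the constants are large. We do not claim that operating pipelines show the effect, and the simulations of [1] are consistent with our results. We also make no lower-bound claim for networks in which every pipe carries substantial flow, or for lists that contain rapidly varying scenarios.

## VI. Conclusions

For the ideal gas model with any positive inertia, slowly varying flows preserve order up to a margin that is exponential in the number of pipes, and this dependence is necessary. On the lines constructed here, the number of slow scenarios required for robust control rises from two to an exponential in the number of cycles. An extension of the ordering theorem of [1] that is uniform over networks must therefore assume more than slow variation and a small inertia term.

## Appendix A. Proof of Theorems 1 and 2

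### A. Construction

The parameters $\Lambda>0$ and $\theta\in(0,1]$ will be fixed below in terms of $\mu,K,\eta$. Constants $C,c>0$ and the symbols $O(\cdot)$ and $\asymp$ may depend on these five quantities only. We always take $\omega$ sufficiently small. The symbol $o(1)$ refers to $\omega\to0$, uniformly in $N,\xi,Q,t$ and $x$.

Let $B\ge1$ be the least power of two for which $a=\Lambda/(BN)\le\theta\omega$. Put

$$q_0=Ba,\qquad d(t)=aQ(\omega t),\qquad \sigma=a\omega,\qquad \delta=a\omega^2.$$

Let $n$ be the least integer with $\alpha^{-2n}\le\delta$. The number of parallel pipes at $x$ is

$$S(x)=\max\{1,2^{-\lfloor x/8\rfloor}B\},\qquad\text{and we set } s=S/B.$$

The size bounds in Theorem 1 follow, and $B\delta\le\Lambda\omega^2$. Since $\alpha^8>2$,

$$S(x)\le2\alpha^{x'-x}S(x')\qquad(x\le x').\tag{4}$$

The last section is a single pipe. Indeed, $\alpha^{16}<2^{9/4}$ gives $\alpha^{16\log_2B}\le B^{9/4}\le CB\omega^{-5/4}$, while $\alpha^{2n}\ge B/(\Lambda\omega^2)$. Thus $8\log_2B\le n-1$.

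Let $\phi_0=\sqrt{(1-\alpha^{-2})/2}\approx0.2946$, let $s_k$ be the value of $s$ on $(k,k+1)$, and define

$$R(u)=4u+(1-4u^2)R_*,\qquad R_*=2\phi_0\sum_{k=3}^{n-1}\frac{\alpha^{-2(k-3)}}{s_k}.$$

We have $R_*\le13$ by (4). Also $R_*\ge3$, because $n\to\infty$ and the infinite series with $s_k=1$ gives $1/\phi_0>3.3$. On $[0.18,0.2]$ it follows that $3\le R\le14$ and $R'\le-0.32$. The range of $1/R$ on this interval therefore contains an interval $[\gamma_0-\gamma_1,\gamma_0+\gamma_1]$, where $\gamma_1\in(0,1)$ is an absolute constant.

Fix a smooth $\beta\not\equiv0$ supported in $(0,1)$, with $|\beta|\le\chi(1)/2$ and $|\beta'|,|\beta''|\le1/2$. For each $\xi$, define $\gamma$ and $u:\mathbb R\to[0.18,0.2]$ by

$$\frac1{R(u(\tau))}=\gamma(\tau)=\gamma_0+\gamma_1\sum_{l=1}^N\xi_l\,\beta'(\tau-l).$$

The derivatives of $u$ are bounded independently of $N$, $\omega$ and $\xi$.

**Proposition 5.** *Equation (1) has a smooth solution $(\bar\rho,\bar\phi)$ for $t\in\mathbb R$, $1\le x\le3$, with $\bar\rho(t,1)=1$ and $\bar\phi(t,1)=u(\omega t)$. It satisfies*

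$$\bar\rho^2=1-2u(\omega t)^2(x-1)+O(\omega),\qquad \bar\phi=u(\omega t)+O(\omega).$$

*Its first and second time derivatives are $O(\omega)$ and $O(\omega^2)$. Near $t=0$ it is steady and independent of $\xi$.*

We extend this solution to the whole line. On $(0,1)$ let $\bar\rho=1$ and $\bar\phi=0$. On $(k,k+1)$ for $k\ge3$, let $\bar\phi=\phi_0$ and $\bar\rho^2=1-2\phi_0^2(x-k)$, so that the density falls from $1$ to $1/\alpha$.

The pipes leaving node 3 have inlet ratio $\alpha_3(t)=1/\bar\rho(t,3-)\in(1,\alpha)$. Those leaving nodes $4,\dots,n-1$ have inlet ratio $\alpha$. All other ratios equal 1. The known injection at each non-slack node is the one that balances the nominal flows. This defines the schedule $\xi$, its nominal solution and the common initial state. The bounds on $\bar\rho$ in Theorem 1 hold.

The main estimate describes the response to a scenario in terms of

$$M(t)=-B\int_0^t\gamma(\omega t')\,(\mu d'+d|d|)\,dt',\qquad Z(t)=\rho(t,n)^2-\alpha^{-2}.$$

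**Proposition 6.** *For each schedule and each $Q\in\mathcal U$, the solution exists and satisfies $1/K\le\rho(t,n)\le K$ on an interval $[0,T_*]$, where either $T_*=T$ or $\rho(T_*,n)\in\{1/K,K\}$. On this interval the bounds of Theorem 1(3) hold, and*

$$M=VZ+o(1),\qquad |\rho-\bar\rho|\le2|Z|+o(1),\tag{5}$$

*for a function $V(t)$ with $1/(2K+1)\le V\le25$.*

We first deduce the theorems from these two propositions.

### B. Proof of Theorem 1

Choose the parameters so that

$$\mu\Lambda\gamma_1\int_0^1(\beta')^2=25K^2+1,\qquad \epsilon=\frac{\eta}{4(2K+1)},\qquad \Lambda\theta\le\frac\epsilon4,\qquad \frac{\mu\Lambda}{N_0}\le\frac\epsilon4.$$

The product $\mu\Lambda$, and hence $N_0$, does not depend on $\mu$. With $\tau=\omega t$,

$$M=-\frac{\mu\Lambda\gamma_1}{N}\sum_{l=1}^N\xi_l\int_0^\tau\beta'(\cdot-l)\,Q'\;-\;\frac{\mu\Lambda\gamma_0}{N}Q(\tau)\;-\;\frac{\Lambda a}{N\omega}\int_0^\tau\gamma\,Q|Q|.\tag{6}$$

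Since $\gamma\le1/3$, each of the last two terms is at most $\epsilon/4$ in absolute value.

Suppose that $|M|\le\epsilon$ on $[0,T]$. Then (5) gives $|Z|\le\eta/4+o(1)$, so $\rho(t,n)$ equals neither $K$ nor $1/K$. Hence $T_*=T$, and by (5) the scenario is $\eta$-safe. The sum in (6) vanishes if $\xi=0$, $Q=0$ or $Q=\chi$. This proves part 1.

For $\xi\ne0$ put

$$Q^\pm=\frac\chi2\mp\sum_{l=1}^N\xi_l\,\beta(\cdot-l).$$

These scenarios lie in $\mathcal U$ and between $0$ and $\chi$.

For $Q^+$, the first term of (6) is nondecreasing and runs from $0$ to $25K^2+1$. Thus $M\ge-\epsilon$, which excludes $\rho(T_*,n)=1/K$. If $T_*=T$, then (5) gives $Z(T)\ge K^2$, contrary to $\rho(T,n)\le K$. Hence $T_*<T$ and $\rho(T_*,n)=K$.

For $Q^-$ we have $M\le\epsilon$, which excludes $\rho(T_*,n)=K$. If $T_*=T$, then $Z(T)\le-K^2$, which is impossible. Hence $T_*<T$ and $\rho(T_*,n)=1/K$. This proves part 2, and part 3 is contained in Proposition 6. ∎

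### C. Proof of Theorem 2

Fix $Q\in\mathcal U$ and choose $\xi\in\{-1,1\}^N$ uniformly at random. The completed cycles contribute to the first term of (6) a partial sum of $\sum_l c_l\xi_l$, where the $c_l$ are deterministic and $|c_l|\le\mu\Lambda/N$. The cycle in progress contributes at most $\epsilon/4$.

By Hoeffding's maximal inequality [14], some partial sum exceeds $\epsilon/4$ in absolute value with probability at most

$$2\exp\Big(-\frac{(\epsilon/4)^2}{2\sum_l c_l^2}\Big)\le2\exp\Big(-\frac{\epsilon^2N}{32(\mu\Lambda)^2}\Big).$$

Outside this event $|M|\le\epsilon$ on $[0,T]$, so $Q$ is $\eta$-safe. Take $c=\epsilon^2/(64(\mu\Lambda)^2)$ and enlarge $N_0$ to absorb the factor 2. A union bound gives the statement about lists. ∎

### D. Proof of Proposition 5

Regard (2) as an evolution in $x$, with data given at $x=1$ for all $t$. The profile $\phi=u(\omega t)$, $\rho^2=1-2u(\omega t)^2(x-1)$ has these data and satisfies $\rho>0.91$. It solves (2) with a residual $O(\omega)$.

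Near this profile $\Phi$ is smooth. Integration along characteristics and Gronwall's inequality show that the exact solution stays within $O(\omega)$ of it, and so extends to $x=3$. Differentiating (2) once and twice in $t$, and applying the same inequality, gives the derivative bounds.

The solution at time $t$ depends only on the data in $[t-2\sqrt\mu,\,t+2\sqrt\mu]$. For $t$ near 0 these data are constant and independent of $\xi$. ∎

## Appendix B. Proof of Proposition 6

### A. Notation and Weights

Let $\mathbf 1$ be the indicator of $(0,1)$, and put

$$r=\rho-\bar\rho,\qquad j=s(\phi-\bar\phi)-d\,\mathbf 1,\qquad J=\frac12\int_1^3j\,dx.$$

The nodal balances say that $j$ is continuous on $[0,n]$ and $j(t,n)=0$. Also $sr_t+j_x=0$.

Let $A(t,x)\asymp\alpha^x$ be the product of the ratios upstream of $x$, so that $\rho/A$ is continuous. Define $h=(\alpha_3'/\alpha_3)\,r$ on $(0,3)$ and $h=0$ elsewhere, and put

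$$y=r_t+h,\qquad v=j_t/s.$$

Then $y/A$ and $sv$ are continuous, $y(t,0)=0$, and $v(t,n)=0$. We will estimate

$$X^2=\int_0^ns\,\alpha^{-2x}(y^2+v^2)\,dx,\qquad P=\sup_{0<x<3}|r|,\qquad \Delta=\sup_x|\phi-\bar\phi|.$$

The weight $w=\alpha^{-2x}/s$ satisfies $w(x')\le2\alpha^{-(x'-x)}w(x)$ for $x\le x'$, by (4). Consequently,

$$\int_0^n(w+w^{1/2})\le C,\qquad \int_0^x\frac1w\le\frac{C}{w(x)},\qquad w(n)\asymp B\delta\le C\omega^2.\tag{7}$$

If $z\in H^1(0,n)$ vanishes somewhere in $[1,3]$, then $|z(x)|\le\int_0^{\max(x,3)}|z_x|$. Thus $w^{1/2}|z|$ is bounded by the convolution of $w^{1/2}|z_x|$ with $C\alpha^{-|x|/2}$. This gives the Hardy inequality

$$\sup wz^2+\int wz^2\le C\int wz_x^2.\tag{8}$$

We work on a time interval starting at 0 on which $1/K\le\rho(t,n)\le K$ and

$$\frac1{2K}\le\rho\le2K,\qquad \Delta\le\omega^{1/4},\qquad X\le\omega^{-1/2}\delta.\tag{H}$$

At $t=0$ we have $r=j=y=v=0$. We will show that all inequalities in (H) hold strictly on any such interval. The continuation criterion of Section III-A then gives the interval $[0,T_*]$ of the proposition.

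Under (H) we have $X\le\sigma$, and $\phi\ge0.17$ on $(1,n)$. Since $\int\alpha^{2x}/s\le CB/\delta\le C\omega^2/\delta^2$, the Cauchy–Schwarz inequality gives

$$\int_0^n(|\rho_t|+|\phi_t|)\le C\omega(1+X/\delta)\le C\omega^{1/2}.\tag{9}$$

Applying (8) to $j-J$ gives

$$\sup w(j-J)^2+\int w(j-J)^2\le C(X+\omega P)^2.\tag{10}$$

### B. The Flow into the Chain

Multiply the momentum equation by $\rho/A^2$, integrate, and subtract the same identity for the nominal solution. This yields

$$\frac{\rho^2-\bar\rho^2}{2A^2}(x)=-\int_0^x\frac{\Gamma}{A^2},\qquad \Gamma=\phi|\phi|-\bar\phi^2+\mu\rho\,(v+d'\mathbf 1)+\mu r\bar\phi_t.\tag{11}$$

At $x=n$ the left side is $O(\delta)$. We evaluate the integral term by term.

- On $(0,1)$, we have $\big|\phi|\phi|-d|d|\big|\le(\Delta+a)|j|$ and $\mu\rho d'=\mu d'+O(\sigma P)$.
- On $(1,n)$, we have $\phi^2-\bar\phi^2=(\phi+\bar\phi)j/s$. Replacing $j$ by $J$ costs $O(X+\omega P)$, by (7) and (10).
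- By Proposition 5, $\int_1^n(\phi+\bar\phi)/(sA^2)=R(u(\omega t))+O(\omega+\Delta)$.
- The terms containing $v$ and $r\bar\phi_t$ contribute $O(X+\omega P)$.

Therefore

$$\frac{J}{\gamma(\omega t)}+\mu d'+d|d|=O\big(\delta+X+\omega P+(\omega+\Delta)|J|\big).\tag{12}$$

Since $|d'|\le\sigma$ and $d^2\le\sigma$, this implies $|J|\le C(\sigma+\omega P)$. Using (11) for $x<3$ gives $P\le C(\sigma+|J|+\omega P)$. Together with (10), these bounds give

$$|J|+P+\sup_{0<x<3}|j|\le C\sigma.\tag{13}$$

In particular, $|\phi|\le Ca$ on $(0,1)$. Finally, $w^{-1/2}/s\le C\omega/\delta$ and $B\sigma\le C\omega$, so (10) and (13) imply

$$\Delta\le C\omega(1+X/\delta).\tag{14}$$

### C. The Time Derivatives

We now prove that $X\le C\delta$. Put $\kappa=\phi|\phi|/\rho^2$ and $b=2|\phi|/\rho$. Differentiating the equations for $r$ and $j$ in time gives, on each section,

$$y_t+v_x=h_t,\qquad \mu v_t+y_x-\kappa y+bv=F,\tag{15}$$

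where

$$F=h_x-\kappa h-(\mu d''+bd')\mathbf 1-\big[\nabla\Phi(\rho,\phi)-\nabla\Phi(\bar\rho,\bar\phi)\big]\cdot(\bar\rho_t,\bar\phi_t).$$

The functions $h$, $h_t$ and $F$ vanish for $x>3$. The momentum equation and (13) give $\|r_x\|_{L^2(0,3)}\le C\sigma$. Also $|d''|\le\delta$, and $b\le Ca\le C\omega$ on $(0,1)$. With Proposition 5 and (13), we obtain

$$\|h\|_{L^2}+\|h_t\|_{L^2}+\|F\|_{L^2}\le C\delta.\tag{16}$$

Introduce the integrating factor

$$W=\frac1A\exp\Big(-\int_0^x\kappa\Big)=\frac{\rho}{A^2}\exp\Big(\mu\int_0^x\frac{\phi_t}{\rho}\Big).$$

The second form follows from (1). The function $Wy$ is continuous, with $(Wy)_x=W(y_x-\kappa y)$. By the second form, (9) and (13), we have $W\asymp\alpha^{-2x}$ everywhere and $0.9\le W\le1.1$ on $(0,3)$. By the first form and (9),

$$|W_t|\le C\omega^{1/2}W,\qquad \int_0^n|b_t|\le C\omega^{1/2}.\tag{17}$$

Let $\psi=\min\{1,n-x\}$ and $m=j-J\psi$. Then $m(t,n)=0$, the mean of $m$ on $(1,3)$ is zero, and

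$$m_x=-sy+h-J\psi',\qquad m_t=sv-J'\psi.$$

By (7) and (13), $|J|\,w(n)^{1/2}\le C\delta$. Hence (8) gives

$$\sup wm^2+\int wm^2\le C(X+\delta)^2.\tag{18}$$

Let $\zeta=\min\{x,(3-x)/2\}$ on $[0,3]$, and define

$$I_0=\frac12\int_0^nsW(y^2+\mu v^2),\qquad I_1=\int_0^nW\Big(\mu vm+\frac{bm^2}{2s}\Big),\qquad I_2=-\mu\int_0^3\zeta\,yv.$$

Then $I_0\asymp X^2$ and $|I_1|+|I_2|\le C(X+\delta)^2$. Put $Y^2=\int_1^nsWv^2$, and note that $|J'|\le CY$.

In the derivative of $I_0$, the transport terms form the $x$-derivative of $-Wy\cdot sv$. This function is continuous and vanishes at both ends. Since $b\ge0$ everywhere and $b\ge c$ on $(1,n)$,

$$I_0'\le-cY^2+C\delta X+C\omega^{1/2}X^2.\tag{19}$$

Write $\mathcal R$ for any term bounded by $C(\delta+Y+\omega^{1/2}X)(X+\delta)$. We differentiate $I_1$, use (15), and integrate $(Wy)_xm$ by parts. The terms containing $W_t$ and $b_t$ are of type $\mathcal R$, by (17) and (18). The result is

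$$I_1'=-\int sWy^2+\mu\int sWv^2+\int Wy\,(h-J\psi')+\int WFm-J'\int W\psi\Big(\mu v+\frac{bm}{s}\Big)+\mathcal R.$$

The third, fourth and fifth terms are also of type $\mathcal R$, by Cauchy–Schwarz with (7), (13), (16) and (18). Thus

$$I_1'=-\int_0^nsWy^2+\mu\int_0^1Wv^2+\mu Y^2+\mathcal R.\tag{20}$$

Friction gives no useful control of $v$ on $(0,1)$, and $I_2$ supplies it. By (15),

$$I_2'=-\frac12\int_0^3\zeta'(y^2+\mu v^2)+\int_0^3\zeta\,(-\kappa y^2+byv-\mu vh_t-yF).$$

On $(0,1)$ we have $|\kappa|+b\le C\omega$, and on $(1,3)$ we have $\kappa\ge0$. Hence

$$I_2'\le-\frac\mu2\int_0^1v^2+\frac14\int_1^3y^2+CY^2+\mathcal R.\tag{21}$$

Combine (20) and (21), using $0.9\le W\le1.1$ on $(0,3)$ and then Young's inequality:

$$I_1'+3I_2'\le-\frac16\int_0^nsWy^2-\frac\mu3\int_0^1Wv^2+CY^2+\mathcal R\le-cX^2+CY^2+C\delta^2.$$

Let $\mathcal L=C_1I_0+I_1+3I_2$, with a sufficiently large constant $C_1$. By (19), for small $\omega$,

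$$X^2-C\delta^2\le\mathcal L\le C(X^2+\delta^2),\qquad \mathcal L'\le-cX^2+C\delta^2.$$

Thus $\mathcal L'\le-c\mathcal L+C\delta^2$, and $\mathcal L(0)=0$. It follows that $X\le C\delta$, with a constant that is independent of $n$ and of the length of the time interval.

Now (9) gives (3), and (14) gives $\Delta\le C\omega$, so $|\phi|\le1$. The last two inequalities in (H) are strict.

### D. The Stored Mass

By (10), (12) and (13),

$$j(t,3)=-\gamma(\omega t)\,(\mu d'+d|d|)+O(\delta).$$

Mass conservation gives $\frac{d}{dt}\int_3^nSr=Bj(t,3)$. Since $B\delta T\le2\Lambda\omega$,

$$\int_3^nSr\,dx=M(t)+O(\omega).\tag{22}$$

It remains to locate this mass. For $x\in(k,k+1)$ with $k\ge3$, identity (11) gives

$$\rho^2-\bar\rho^2=\alpha^{-2(n-1-k)}Z+g(x),\qquad g(x)=2A(x)^2\int_x^n\frac{\Gamma}{A^2}.\tag{23}$$

We have $SA^2\asymp B/w$. Fubini's theorem and (7) therefore give

$$\sup|g|+\int_3^nS|g|\le C\int_3^nS|\Gamma|\le CB\int_3^n\big(|J|+|j-J|+s|v|\big).$$

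By (7), (10), (13) and Cauchy–Schwarz, the right side is at most

$$CnB\sigma+CB\delta\,w(n)^{-1/2}\le C\omega\,\frac{\log(N/\omega)}{N}+C\omega=o(1).$$

Divide (23) by $\rho+\bar\rho\ge0.9$. Together with (13), this proves the second estimate in (5). Integrating against $S$ and using (22) proves the first, with

$$V=\sum_{k=3}^{n-1}\int_k^{k+1}\frac{S\,\alpha^{-2(n-1-k)}}{\rho+\bar\rho}\,dx.$$

The last section alone gives $V\ge1/(2K+1)$. By (4), $V\le(2/0.9)\sum_{i\ge0}\alpha^{-i}\le25$.

Finally, for $x>3$, equation (23) and the bounds $\alpha^{-2}\le\bar\rho^2\le1$ give

$$K^{-2}-o(1)\le\min\{\alpha^{-2},\rho(t,n)^2\}-o(1)\le\rho^2\le1+K^2+o(1).$$

For $x<3$ we have $\rho=\bar\rho+O(\sigma)$. The density bounds in (H) are therefore strict as well, which completes the proof. ∎

## Appendix C. Proof of Theorem 3

The difference $\varphi=\phi^{(1)}-\phi^{(2)}$ varies by at most $2\omega$ along each pipe. Call a direction of a pipe *good* if $\varphi$, measured in that direction, is at most $(2E+2)\omega$ throughout the pipe. If a direction is not good, then $\varphi>2E\omega$ throughout, so the opposite direction is good.

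Let $U$ be the set of nodes that cannot be reached from a slack node along good directions, and suppose that $U\ne\emptyset$. At least one pipe enters $U$ from outside, and each such pipe brings in $\varphi>2E\omega$. Subtract the mass balances of the two solutions and sum over $U$. The injections contribute a nonnegative amount, and the pipes within $U$ contribute at least $-2E\omega$. The sum is then positive, although it must vanish. Hence $U=\emptyset$, and every point of the network is reached from a slack node through at most $E$ pipes in good directions.

Let $H=(\rho^{(2)})^2-(\rho^{(1)})^2$. By (1),

$$H_x=2\big(\phi^{(1)}|\phi^{(1)}|-\phi^{(2)}|\phi^{(2)}|\big)+2\mu\big(\rho^{(1)}\phi^{(1)}_t-\rho^{(2)}\phi^{(2)}_t\big).$$

Along a good direction, $H$ increases by at most $4K(2E+2)\omega+4\mu K\omega\le4K(4E+\mu)\omega$. Entering a pipe multiplies $\max\{H,0\}$ by at most $\alpha^2$, and leaving it does not increase this quantity. Since $H\le0$ at the slack node, the bound follows. ∎
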